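# The Amount of Global Information Required to Optimize Every Continuous Function Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baritompa and Stephens proved that global optimization requires global information. We ask how much, measuring a global parameter by the number of values it can take. The objective is any continuous function on a compact Euclidean domain without isolated points. Algorithms may use any local information, run forever, and need not be computable.

For three tasks we identify the least number of values with a known cardinal characteristic of the continuum. Deterministic algorithms need exactly $\operatorname{cov}(\mathcal M)$ values to see the optimum while sampling a nowhere dense set, $\mathfrak{dec}$ to report lower bounds converging to the optimal value, and $\mathfrak d$ to meet error bounds fixed in advance. The number needed to localize the global optimizers lies between the first two. The bounds for the second task and for localization also hold for stochastic algorithms that only have to succeed with positive probability. Consequently ZFC, if consistent, does not decide whether localization is possible with fewer parameter values than there are functions.

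**Key Words.** Global optimization, global information, convergence, stochastic algorithms, cardinal characteristics

## 1 Introduction

A global optimization method with a guarantee is usually a family of algorithms indexed by a parameter. For the methods of Piyavskii and Shubert [2, 3] and Wood [4], the parameter is a bound on the Lipschitz constant. The bound may be rounded up, so countably many algorithms serve all Lipschitz functions.

Some parameter is unavoidable. A deterministic algorithm that finds the optimal value of every continuous function from function values must sample densely [5]. Baritompa and Stephens [1] extended this to arbitrary local information and gave a stochastic version; Malherbe and Vayatis [6] give a related criterion. It is also shown in [1] that no algorithm localizes the optimizers with probability bounded away from zero on a sufficiently rich class. Since one can guess among finitely many parameter values, no finite number of values is enough.

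In this paper we ask how far "no finite number" can be pushed. Call the least sufficient number of values the *cost* of a task. For deterministic algorithms on the class of all continuous functions we prove the following. The cardinals are defined in Section 2.

| Task | Cost |
|---|---|
| See the optimum, sampling a nowhere dense set | $\operatorname{cov}(\mathcal M)$ |
| Localize the optimizers | between $\operatorname{cov}(\mathcal M)$ and $\mathfrak{dec}$ |
| Certify the optimal value, with or without localizing | $\mathfrak{dec}$ |
| Reach each accuracy within a budget fixed in advance | $\mathfrak d$ |

In some models of set theory, any sufficient parameter therefore has as many values as there are functions. In others far fewer values suffice. The natural replacement for a Lipschitz constant is a modulus of continuity, which needs $\mathfrak d$ values. We construct a branch and bound method that needs only $\mathfrak{dec}$, and this can be strictly smaller. We do not determine the cost of localization alone when $\operatorname{cov}(\mathcal M)<\mathfrak{dec}$.

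Measuring advice by the number of pieces on which a map is continuous is known in computable analysis; see Ziegler [7]. That idea does not apply directly here. Our algorithms receive exact local information, may use it discontinuously, and may be stochastic. Moreover, localization restricts the sample points themselves. The cardinal $\mathfrak{dec}$ and the consistency results about it come from [8, 9, 10]. The closest independence result we know is that of Ben-David et al. [11] in statistical learning, which uses different cardinals and methods.

## 2 Definitions and Notation

Let $D$ be a non-empty compact subset of a Euclidean space, with no isolated points, and let $C(D)$ be the continuous real functions on $D$. Write $f^*$ for the minimum of $f$ and $X_f^*$ for its set of minimizers. Topological terms are relative to $D$, and $\mathbb N=\{0,1,\dots\}$.

Fix a countable dense set $Q\subseteq D$. A *ball* is an open ball of $D$ with centre in $Q$ and rational radius. Every non-empty open set contains the closures of infinitely many arbitrarily small balls, with these closures pairwise disjoint.

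**Definition 2.1** An *algorithm* assigns to each $f\in C(D)$ and each random seed $\omega$ a *run*, consisting of samples $x_0,x_1,\ldots\in D$ and reports $\ell_0,\ell_1,\ldots\in[-\infty,\infty]$. For fixed $f$ these are random variables. We require:

> (L) If $g=f$ on an open set containing the samples $x_0,\dots,x_{k-1}$ of a run on $f$, then the run on $g$ with the same seed has the same $x_0,\dots,x_k$ and $\ell_0,\dots,\ell_k$.

The algorithm is *deterministic* if it ignores the seed.

Every sequential sampling algorithm on $C(D)$ in the sense of [1] satisfies (L), whatever local information it uses. As in [1], $\bar X_f$ is the closure of the set of samples and $X_f'$ is the set of their subsequential limits.

**Definition 2.2** A run on $f$

- *sees thinly* if $\bar X_f$ is nowhere dense and meets $X_f^*$;
- *localizes* if $X_f'=X_f^*$, and *weakly localizes* if $X_f'\subseteq X_f^*$;
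- *certifies* if $\sup_k\ell_k=f^*$;
- *keeps its schedule* if $\min_{k\le N_j}f(x_k)\le f^*+2^{-j}$ for all $j$. Here the integers $N_j$ are part of the algorithm and do not depend on $f$.

A run that localizes and certifies can be stopped at any desired accuracy with a valid error bound.

**Definition 2.3** The *cost* of a task on a class $\mathcal F\subseteq C(D)$ is the least cardinality of a set $I$ for which there are a parameter $\gamma:\mathcal F\to I$ and deterministic algorithms $(A_i)_{i\in I}$ such that $A_{\gamma(f)}$ performs the task on $f$, for all $f\in\mathcal F$.

No restriction is placed on $\gamma$. The cost is thus the least number of algorithms that between them handle every function. The class is $C(D)$ unless stated otherwise. Its cardinality is that of the continuum, $\mathfrak c$.

We need three cardinals.

- $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets covering $D$. It is the same for all our domains.
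- $\mathfrak d$ is the least size of a family in $\mathbb N^{\mathbb N}$ such that every sequence in $\mathbb N^{\mathbb N}$ is termwise at most some member.
- $\mathfrak{dec}$ is the least $\kappa$ such that, for every real function $\varphi$ of Baire class one on the Cantor set, the domain is a union of $\kappa$ sets on each of which the restriction of $\varphi$ is continuous. Baire class one means a pointwise limit of continuous functions.

We use the following published facts.

**(F1)** $\aleph_1\le\operatorname{cov}(\mathcal M)\le\mathfrak{dec}\le\mathfrak d\le\mathfrak c$ [8, 12].

**(F2)** Given fewer than $\operatorname{cov}(\mathcal M)$ dense subsets of a non-empty countable partial order, some filter meets them all [12]. A set is dense if it has a member at or below each element. A filter is non-empty and contains a common lower bound of any two of its members.

**(F3)** If ZFC is consistent, it remains so after adding any one of these statements:

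- (a) $\operatorname{cov}(\mathcal M)=\mathfrak c=\aleph_2$ [12];
- (b) $\mathfrak d=\aleph_1<\mathfrak c$ [12];
- (c) $\mathfrak{dec}=\aleph_1<\mathfrak d$ [10];
- (d) $\operatorname{cov}(\mathcal M)=\aleph_1<\mathfrak{dec}$ [9].

A *table* is an element $a$ of $\{0,1\}^{\mathbb N\times\mathbb N}$, which has the product topology. Put $J_n(a)=1$ if row $n$ contains a 1, and $J_n(a)=0$ otherwise. Let $J=(J_n)_n$. The next lemma is essentially known (compare [13]), and we include a proof.

**Lemma 2.1** *The least number of sets that cover the tables, with $J$ continuous on each, is $\mathfrak{dec}$.*

Proof: The function $\sum_n4^{-n}J_n$ is of Baire class one and is continuous on the same sets as $J$. So $\mathfrak{dec}$ sets suffice.

Conversely, let $\varphi=\lim\varphi_j$ on the Cantor set. We may take each $\varphi_j$ locally constant. Index the rows by pairs $(j,m)$, and let entry $k$ of row $(j,m)$ of $a_y$ be 1 exactly when $|\varphi_{j+k}(y)-\varphi_j(y)|>2^{-m}$. The map $y\mapsto a_y$ is continuous.

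Suppose $J$ is continuous on $S$ and $a_y\in S$. Given $m$, some row $(j,m)$ of $a_y$ is zero. For $y'$ near $y$ with $a_{y'}\in S$, the same row is zero and $\varphi_j(y')=\varphi_j(y)$. Hence $|\varphi(y')-\varphi(y)|\le2^{1-m}$. So $\varphi$ is continuous on $\{y:a_y\in S\}$. □

## 3 Main Results

### 3.1 Deterministic Case

Against one algorithm, a well can be hidden in a region that it does not sample. Uncountably many algorithms may leave no such region. We therefore build the function by successive approximation.

A *well* is a function $w(x)=v+L\max(0,|x-q|-\rho)$, with $q\in Q$, rational $v$, and positive rational $L,\rho$. Let $\mathcal G$ be the countable set of functions $\min(0,w_1,\dots,w_r)$, where the $w_i$ are wells and $r\ge0$.

A *draft* is a triple $p=(g,B,\lambda)$, where $g\in\mathcal G$, $B$ is a ball on which $g=g^*$, and $\lambda<g^*$ is rational. The draft $(g',B',\lambda')$ *refines* $p$ if
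$$B'\subseteq B,\qquad \lambda'\ge\lambda,\qquad g'\le g,\qquad g'=g\text{ outside }B.$$
This is a countable partial order. Shrinking the ball gives a refinement, and so does the following operation.

*Digging.* Let $(g',B',\lambda')$ refine $p=(g,B,\lambda)$, and let $U\subseteq B$ be non-empty and open. Take a narrow, steep well $w$ centred in $U$, with $\lambda'<v<g'^*$. Put $g''=\min(g',w)$ and let $B''$ be the ball with centre $q$ and radius $\rho$. Then $(g'',B'',\lambda')$ refines $p$, and
$$\bar B''\subseteq U,\qquad g''^*<g'^*,\qquad g''=g'\text{ outside a compact subset of }U.$$
The set $U$ need not lie in $B'$.

A function $f$ *fits* $(g,B,\lambda)$ if $f=g$ outside $B$ and $X_f^*\subseteq B$. A *requirement* is a pair $(p,E)$, where $E$ is a set of drafts and every refinement of $p$ has a refinement in $E$.

**Lemma 3.1** *Given fewer than $\operatorname{cov}(\mathcal M)$ requirements, there are a non-empty set $\Gamma$ of drafts and an $f\in C(D)$ with a unique minimizer such that $f$ fits every member of $\Gamma$, and $\Gamma$ meets $E$ for every given requirement $(p,E)$ with $p\in\Gamma$.*

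Proof: For each draft $p=(g,B,\lambda)$ and $m\ge1$, add the requirement whose set consists of the refinements of $p$ with
$$g'^*<g^*,\qquad g'^*-\lambda'<1/m,\qquad\operatorname{diam}B'<1/m.\tag{1}$$
Digging and then raising $\lambda'$ shows that this is a requirement.

For each requirement $(p,E)$, the union of $E$ with the drafts having no common refinement with $p$ is dense. By (F2), some filter $\Gamma$ meets all these sets. If $p\in\Gamma$, then $\Gamma$ meets $E$ itself.

Since $\Gamma$ is countable, it contains a sequence of successive refinements $(g_t,B_t,\lambda_t)$ that eventually refines each member. For $s>t$,
$$0\le g_t-g_s\le g_t^*-\lambda_t,$$
and the right side tends to zero by (1). So $g_t$ decreases uniformly to some $f\in C(D)$.

If $(g,B,\lambda)\in\Gamma$, then $f=g\ge g^*$ outside $B$, while $f^*<g^*$ by (1). Thus $f$ fits this draft. The balls become arbitrarily small, so the minimizer is unique. □

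To make $\Gamma$ meet a dense set $E$, we impose the countably many requirements $(p,E)$, one for each draft $p$.

**Theorem 3.1** *The cost of seeing thinly is $\operatorname{cov}(\mathcal M)$.*

Proof: Cover $D$ by $\operatorname{cov}(\mathcal M)$ non-empty closed nowhere dense sets. For each of them, take the algorithm that samples a fixed dense sequence in it. This proves the upper bound.

Now take fewer than $\operatorname{cov}(\mathcal M)$ deterministic algorithms. We impose countably many requirements for each algorithm $A$.

Call $(g,B,\lambda)$ *blind* if the run of $A$ on $g$ never samples $\bar B$. The drafts that are blind or have no blind refinement form a dense set, which we require $\Gamma$ to meet.

Suppose $p=(g,B,\lambda)$ has no blind refinement, and let $U\subseteq B$ be a ball. Let $E_U$ consist of the drafts $(g',B',\lambda')$ such that, for some $k$, the run on $g'$ has $x_k\in U$ and $x_0,\dots,x_{k-1}\notin\bar B'$.

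We check that $(p,E_U)$ is a requirement. Let $(g',B',\lambda')$ refine $p$. The run on $g'$ must enter $U$, since otherwise digging in $U$ would give, by (L), a blind refinement of $p$. Shrinking $B'$ away from the finitely many earlier samples gives a member of $E_U$.

Impose all these requirements and apply Lemma 3.1. Fix $A$. If $\Gamma$ contains a blind draft $(g,B,\lambda)$, then the runs on $f$ and $g$ coincide. They avoid the open set $B\supseteq X_f^*$, so $A$ does not see the optimum.

Otherwise $\Gamma$ contains a draft $(g,B,\lambda)$ with no blind refinement, and meets $E_U$ for every ball $U\subseteq B$. By (L), the run on $f$ enters every such $U$. Hence $\bar X_f\supseteq B$. In neither case does $A$ see thinly. □

We turn to the main upper bound. Branch and bound can guess how much $f$ varies on its cells and correct wrong guesses by testing them. Testing a correct guess never ends, however, and this prevents localization. We use the parameter only to say when testing may stop. The bookkeeping follows the finite injury method of computability theory.

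**Theorem 3.2** *There is a family of $\mathfrak{dec}$ deterministic algorithms, using only function values, such that on every $f\in C(D)$ some member both localizes and certifies.*

Proof: *Covers.* A cover has a number $t$, a level $j$, and a non-empty compact region $R\subseteq D$. To create it, choose by a fixed rule finitely many centres $c\in R$ whose cells
$$K_c=\{x\in R:|x-c|\le2^{-t}\}$$
cover $R$, and sample the centres. Put
$$u=\min_cf(c),\qquad R^+=\bigcup\{K_c:f(c)\le u+2^{-j}\}.$$

The cover is *valid* if $|f(x)-f(c)|\le2^{-j}$ for all $c$ and all $x\in K_c$. A *test* samples one point $x\in K_c$ and checks this inequality. Fix a sequence of tests that is dense in each cell. By continuity, the cover is valid exactly when it passes them all.

*A reference procedure.* Keep a stack of covers of levels $0,1,\dots$. The region at level 0 is $D$. Every other region is the set $R^+$ of the cover beneath. The stack is initially empty, and round $t=0,1,\dots$ has three steps.

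1. Give every cover on the stack its next test.
2. If any test fails, remove the lowest failing cover and all covers above it.
3. Create cover number $t$ on top of the stack.

Call a cover *permanent* if it is never removed. A permanent cover is valid, and the covers beneath it are permanent.

Every level $j$ acquires a permanent cover. Indeed, once the lower levels are permanent, a cover of level $j$ is removed only when it fails a test itself, and it is then replaced. By uniform continuity, every cover of level $j$ with a large enough number is valid.

Let $R_j$ and $u_j$ belong to the permanent cover of level $j$. We claim
$$u_j-2^{-j}\le f^*\le u_j,\qquad X_f^*\subseteq R_{j+1}\subseteq\{f\le f^*+3\cdot2^{-j}\}.\tag{2}$$
Assume inductively that $X_f^*\subseteq R_j$. If a minimizer lies in $K_c$, then $f^*\le u_j\le f(c)\le f^*+2^{-j}$. This gives the inequalities, and shows that $K_c\subseteq R_{j+1}$. Validity gives $f\le u_j+2\cdot2^{-j}$ on $R_{j+1}$, which completes (2).

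Define a table by $a_f(n,t)=1$ if and only if cover $n$ is removed in round $t$. Then $J_n(a_f)=0$ exactly when cover $n$ is permanent.

*The algorithms.* By Lemma 2.1, the tables are covered by $\mathfrak{dec}$ sets $S$ on which $J$ is continuous. Algorithm $A_S$ follows the reference procedure and records its removals in a table, with one change.

At the start of round $t$, it *trusts* a cover $n$ on the stack if $J_n(a)=0$ for every $a\in S$ whose first $t$ columns agree with those recorded. Tests of trusted covers are skipped and counted as passed. The report is the largest value of $u-2^{-j}$ among the trusted covers, or $-\infty$ if there are none.

Suppose $a_f\in S$. We show by induction on $t$ that $A_S$ has the same stack and columns as the reference procedure. If this holds before round $t$, then $a_f$ is among the tables considered. Every trusted cover is therefore permanent, and its skipped test would have passed.

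Since $J$ is continuous on $S$ at $a_f$, each permanent cover is trusted from some round on. Every other cover is eventually removed. Thus each cover causes only finitely many samples.

All covers created after the permanent cover of level $j$ have regions inside $R_{j+1}$. So all but finitely many samples lie in $R_{j+1}$, and (2) gives $X_f'\subseteq X_f^*$. Conversely, if cover $t$ is permanent, every minimizer is within $2^{-t}$ of one of its centres. Hence $X_f'=X_f^*$. Finally, (2) shows that the reports have supremum $f^*$. □

The next two lower bounds use a tree of balls. For each non-empty finite sequence $s$ of natural numbers, choose a ball $B_s$ of diameter at most $2^{-|s|}$ and a continuous $\psi_s:D\to[0,1]$ vanishing outside $B_s$. Choose them recursively so that

- different sequences of the same length have balls with disjoint closures;
- $\psi_s=1$ on $\bar B_{s'}$ whenever $s'$ properly extends $s$.

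Write $y|r$ for the first $r$ terms of a sequence $y$.

**Theorem 3.3** *The cost of keeping a schedule is $\mathfrak d$.*

Proof: Take a family of $\mathfrak d$ sequences as in the definition of $\mathfrak d$. For every $f$, some member $e$ satisfies $|f(x)-f(x')|\le2^{-j}$ whenever $|x-x'|\le2^{-e(j)}$, for all $j$. Sampling finite $2^{-e(j)}$-nets in succession keeps a schedule that depends only on $e$.

For the lower bound, put $f_y=-\sum_{r\ge1}2^{-r}\psi_{y|r}$ for $y\in\mathbb N^{\mathbb N}$. Then $f_y^*=-1$. For $s$ of length $r\ge0$, let $g_s$ be the corresponding sum of $r$ terms, so that $g_s\ge-1+2^{-r}$.

Fix a deterministic algorithm with schedule $(N_j)$. Choose $b(s)$ so that its samples $x_0,\dots,x_{N_{r+1}}$ on $g_s$ avoid $\bar B_{(s,i)}$ for all $i>b(s)$. If $y_r>b(y|r)$, then by (L) these samples and their values are the same on $f_y$ as on $g_{y|r}$. The schedule then fails at $j=r+1$.

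So success on $f_y$ requires $y_r\le b(y|r)$ for all $r$. By induction on $r$, all such $y$ are termwise bounded by a single sequence. Hence at least $\mathfrak d$ algorithms are needed. □

### 3.2 Stochastic Case

The remaining lower bounds hold even if success is required only with a positive probability that may depend on the function. The first shows that Theorem 3.2 is sharp. Its final step is a threshold argument in the spirit of de Leeuw et al. [14].

**Theorem 3.4** *For any family of fewer than $\mathfrak{dec}$ algorithms, there is an $f\in C(D)$ on which every member certifies with probability zero.*

Proof: *The functions.* Let $a$ be a table and $h\in\{0,1\}^{\mathbb N}$. Let $T(a,h)$ consist of the non-empty finite sequences $s$ such that, for each $n<|s|$, either

- $s_n=h_n$, or
- $s_n=h_n+2(k+1)$, where the first 1 in row $n$ of $a$ is in column $k$.

Put $c(s)=4^{-|s|}$ if the last term of $s$ is 0 or 1, and $c(s)=2\cdot4^{-|s|}$ otherwise. Define
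$$f_{a,h}=-\sum_{s\in T(a,h)}c(s)\psi_s.\tag{3}$$
There are at most $2^r$ terms of length $r$, and their supports are disjoint. So $f_{a,h}$ is continuous. Its unique minimizer is the point on the branch that takes the second alternative whenever it is available. Its minimum is
$$\mu(a)=-\sum_{n\ge0}\bigl(1+J_n(a)\bigr)4^{-n-1}.$$
The function $\mu$ is upper semicontinuous, and $J(a)$ is a continuous function of $\mu(a)$.

*Hiding the branches.* Local information at a point on an infinite branch could reveal infinitely many rows at once. We choose $h$ so that these points are not sampled.

Say that $s$ has *type $h$* if $s_n\equiv h_n\pmod2$ for all $n<|s|$. Let $Z_h$ be the set of points that lie in $\bar B_s$ for infinitely many $s$ of type $h$. These Borel sets are disjoint for different $h$.

Let $x\notin Z_h$, and let $F_x$ be the finite set of $s$ of type $h$ with $x\in\bar B_s$. Each level of $T(a,h)$ is finite, and the closed balls of some level all miss $x$. It follows that
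$$f_{a,h}=-\sum_{s\in F_x\cap T(a,h)}c(s)\psi_s\quad\text{near }x.\tag{4}$$
For the same reason, $f_{a,h}$ agrees near $x$ with the sum over the first $r$ levels of (3), for all large $r$.

Let $\mathcal P$ be the countable set of all finite sums $-\sum c(s)\psi_s$. Fix an algorithm in the family, a function $g\in\mathcal P$ and an index $k$. In the run on $g$, $P(x_k\in Z_h)>0$ for only countably many $h$. There are fewer than $\mathfrak c$ algorithms, so we can fix an $h$ for which all these probabilities vanish.

For every $a$, each algorithm almost surely avoids $Z_h$ when run on $f_{a,h}$. To see this, suppose $x_k$ is its first sample in $Z_h$. Then $f_{a,h}$ agrees with some $g\in\mathcal P$ near $x_0,\dots,x_{k-1}$. By (L), the run on $g$ with the same seed also has $x_k\in Z_h$. So the seed lies in a countable union of null events.

*Semicontinuity.* Fix an algorithm $A$ in the family, and let $\Lambda_a=\sup_k\ell_k$ in its run on $f_{a,h}$. If $a_i\to a$ and $t$ is real, then
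$$\liminf_iP(\Lambda_{a_i}>t)\ge P(\Lambda_a>t).\tag{5}$$
Indeed, take a seed for which the run on $f_{a,h}$ avoids $Z_h$ and has some $\ell_k>t$. Whether a given $s$ belongs to $T(a,h)$ depends on finitely many entries of $a$. By (4), for all large $i$ the functions $f_{a_i,h}$ and $f_{a,h}$ agree near $x_0,\dots,x_{k-1}$. Then (L) gives $\Lambda_{a_i}>t$, and Fatou's lemma gives (5).

*The decomposition.* For rational $\theta$, put
$$S_{A,\theta}=\{a:P(\Lambda_a>\mu(a))<\theta<P(\Lambda_a\ge\mu(a))\}.$$
If $A$ certifies on $f_{a,h}$ with positive probability, then $a\in S_{A,\theta}$ for some $\theta$.

Let $a_i\to a$ within $S_{A,\theta}$, and let $t<\mu(a)$. Then $P(\Lambda_a>t)>\theta$. By (5), for large $i$,
$$P(\Lambda_{a_i}>t)>\theta>P(\Lambda_{a_i}>\mu(a_i)),$$
which forces $\mu(a_i)>t$. So $\mu$ is lower semicontinuous on $S_{A,\theta}$. Hence $\mu$, and therefore $J$, is continuous there.

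There are fewer than $\mathfrak{dec}$ sets $S_{A,\theta}$. By Lemma 2.1 some table $a$ lies in none of them. Take $f=f_{a,h}$. □

The next proof adapts the repeated hiding argument of [1, Theorem 3.4]. We need a conclusion that survives all later refinements, so that it can be arranged for many algorithms at once. This use of refinements resembles the locking arguments of Blum and Blum [15].

**Theorem 3.5** *For any family of fewer than $\operatorname{cov}(\mathcal M)$ algorithms, there is an $f\in C(D)$ with a unique minimizer on which every member weakly localizes with probability zero.*

Proof: We twice use the following observation. Given random points $x_0,\dots,x_t$ and $\eta>0$, every non-empty open set contains a ball whose closure they hit with probability less than $\eta$. This follows by considering more than $(t+1)/\eta$ balls with disjoint closures.

Fix an algorithm and an integer $m\ge1$. For a closed set $C$, let $\pi(g,C)$ be the probability that all but finitely many samples on $g$ lie in $C$. Call a draft *restless* if its ball is contained in a closed set $C$ such that $\pi(g',C)<2/m$ for all its refinements $(g',B',\lambda')$.

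*Restless drafts are dense.* Suppose that $p$ has no restless refinement. Inside its ball choose balls $U_1,\dots,U_m$ with disjoint closures $C_1,\dots,C_m$. We construct refinements $p_r$ of $p$, with functions $g_r$, such that
$$\sum_{i=1}^r\pi(g_r,C_i)\ge\frac{3r}{2m}.\tag{6}$$
The events in this sum are disjoint, so $r=m$ gives a contradiction.

Start with $p_0=p$. Given $p_r$, let $H$ be the event that the run on $g_r$ eventually stays in one of $C_1,\dots,C_r$. On $H$ there are only finitely many samples in $C_{r+1}$. Choose $t$ so that $H$ occurs together with a sample in $C_{r+1}$ after time $t$ with probability less than $1/(4m)$. Then choose a ball $U\subseteq U_{r+1}$ that $x_0,\dots,x_t$ hit with probability less than $1/(4m)$.

Starting from $p_r$, dig in $U$. The result refines $p$, so it is not restless. It therefore has a refinement $p_{r+1}$ with $\pi(g_{r+1},C_{r+1})\ge2/m$.

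The functions $g_{r+1}$ and $g_r$ agree outside a compact subset of $U$. By (L), their runs coincide on $H$, apart from an event of probability less than $1/(2m)$. The sum in (6) thus increases by at least $2/m-1/(2m)$, as required.

*Passing to the limit.* Let $p$ be restless, with closed set $C$, and let $k\in\mathbb N$. Let $E_{p,k}$ consist of the drafts $(g',B',\lambda')$ such that, for some $t\ge k$, the run on $g'$ satisfies
$$P(x_k,\dots,x_t\in C)+P(x_i\in\bar B'\text{ for some }i\le t)<2/m.\tag{7}$$
Then $(p,E_{p,k})$ is a requirement. For any refinement of $p$, the first term is less than $2/m$ for large $t$, and shrinking $B'$ makes the second term as small as we wish.

Apply Lemma 3.1 to these requirements and to the dense sets of restless drafts, for all algorithms in the family and all $m$. For each algorithm and each $m$, the set $\Gamma$ contains a restless $p$ and meets every $E_{p,k}$.

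By (7) and (L), for every $k$ the run on $f$ stays in $C$ from time $k$ onwards with probability less than $2/m$. So $\pi(f,C)\le2/m$. Since $f$ fits $p$, the set $C$ is a neighbourhood of $X_f^*$, and every weakly localizing run eventually stays in it. Letting $m\to\infty$ completes the proof. □

**Corollary 3.1** *On $C(D)$, the cost of certifying, with or without localizing, is $\mathfrak{dec}$. The cost of localizing, in either sense, lies between $\operatorname{cov}(\mathcal M)$ and $\mathfrak{dec}$. Both statements remain true if stochastic algorithms are allowed and only a positive probability of success is required.*

*If ZFC is consistent, then each of the following is independent of it:*

1. *A parameter with $\aleph_1$ values suffices to localize the optimizers of every continuous function.*
2. *A parameter with fewer values than there are continuous functions suffices.*
3. *Certifying costs strictly less than keeping a schedule.*
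4. *Seeing thinly costs strictly less than certifying.*

Proof: The bounds are Theorems 3.2, 3.4 and 3.5. Combine them with Theorems 3.1 and 3.3 and (F1). Under (F3a) every cost equals $\mathfrak c=\aleph_2$, so all four statements are false. Statements 1 and 2 hold under (F3b), statement 3 under (F3c), and statement 4 under (F3d). □

## 4 Examples

On the Lipschitz functions the cost of localization is exactly $\aleph_0$. Given an integer bound $L\ge1$, use cells of radius $2^{-j}/L$ at level $j$ in the proof of Theorem 3.2. Every cover is then valid, so no tests are needed. Finitely many values are excluded by [1, Theorem 3.4].

On all continuous functions, no finite list of real upper bounds can play this role. If overestimates are permitted, the bounds can be rounded up to integers. This leaves countably many algorithms, and Theorem 3.5 gives one function on which all of them almost surely fail to localize.

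A modulus of continuity is sufficient, but need not be the most economical parameter. Any collection of moduli serving all continuous functions yields algorithms that keep schedules. By Theorem 3.3 it has at least $\mathfrak d$ members. Under (F3c), the parameter of Theorem 3.2 takes strictly fewer values.

Some global information does not lower the cost at all. Take $D=[0,1]$ and trapezoidal functions $\psi_s$. The functions (3) have total variation at most $\sum_{r\ge1}2^r\cdot4\cdot4^{-r}=4$. So certification still costs $\mathfrak{dec}$ when the total variation is known to be at most 4.

## 5 Extensions

Convergence by brackets, as in Wood's method, is discussed in [1, Section 5]. Say that an algorithm *brackets* if it reports closed sets $K_k\subseteq D$, subject to (L), with $\bigcap_kK_k=X_f^*$.

**Theorem 5.1** *The cost of bracketing is $\mathfrak{dec}$.*

Proof: For the upper bound, let $A_S$ report the set $R^+$ of its highest trusted cover, or $D$ if there is none, and apply (2).

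Conversely, given a deterministic algorithm that reports sets $K_k$, let $\ell_k$ be the infimum of $\mu(a)$ over the pairs $(a,h)$ for which the minimizer of $f_{a,h}$ lies in $K_0\cap\dots\cap K_k$. If the algorithm brackets on $f_{a,h}$, then $\ell_k\le\mu(a)$ for all $k$.

Let $s$ be the first $r$ terms of the minimizing branch. By compactness, $K_0\cap\dots\cap K_k\subseteq B_s$ for large $k$. The sequence $s$ determines $J_0,\dots,J_{r-1}$, so then $\ell_k\ge\mu(a)-4^{-r}$. Thus the new reports certify on $f_{a,h}$. The function produced in Theorem 3.4 has this form, which gives the lower bound. □

For certification in finite precision, $\mathfrak{dec}$ is the only uncountable cost that a Borel class can have. A *finite precision algorithm* asks for $f(q)$, with $q\in Q$, to a chosen accuracy $2^{-j}$. It receives a rational with error less than $2^{-j}$, and must succeed for all such answers.

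We use Solecki's dichotomy [13]. For a real function of Baire class one on an analytic subset of a Polish space, the least number of pieces on which it is continuous is either at most $\aleph_0$ or exactly $\mathfrak{dec}$.

**Theorem 5.2** *For deterministic finite precision algorithms, the cost of certifying on a Borel class $\mathcal F\subseteq C(D)$ is either at most $\aleph_0$ or exactly $\mathfrak{dec}$.*

Proof: Restriction to $Q$ identifies $\mathcal F$ with an analytic subset of $\mathbb R^Q$. In the product topology, $f^*=\inf_{q\in Q}f(q)$ is upper semicontinuous and of Baire class one. By Solecki's dichotomy, it suffices to show that one algorithm certifies on a subclass $\mathcal H$ exactly when $f\mapsto f^*$ is continuous on $\mathcal H$.

Each report rests on finitely many answers, which remain admissible on a neighbourhood of $f$. So certification implies lower semicontinuity, and hence continuity.

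Conversely, ask for all values to all accuracies in turn. Report the infimum of $g^*$ over the $g\in\mathcal H$ consistent with the answers so far. For $f\in\mathcal H$ these reports are at most $f^*$, and continuity makes them converge to $f^*$. □

## 6 Summary and Conclusions

The results of Baritompa and Stephens exclude any finite number of parameter values. On the class of all continuous functions, their impossibility theorem for localization extends to every number below $\operatorname{cov}(\mathcal M)$, and it cannot be extended to $\mathfrak{dec}$. If the algorithm must also supply error bounds or brackets, the threshold is exactly $\mathfrak{dec}$. The usual axioms do not decide whether these thresholds are smaller than the number of functions.

One gap remains. We know the exact cost of localization alone when $\operatorname{cov}(\mathcal M)=\mathfrak{dec}$, which holds under (F3a), (F3b) and (F3c). Under (F3d) it must differ from at least one of our two bounds, and we do not know which.
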